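# Counting the Data Sets Behind a Naive Bayes Model in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Roth explain the success of naive Bayes by a counting theorem. Among data sets of $n$ examples with given marginals on $M$ binary attributes, the fraction at Kullback-Leibler distance $\epsilon$ from the product distribution is $e^{-n\epsilon}$, up to a polynomial in $n$ of degree about $2^M$. This says nothing once the attribute vectors outnumber the examples.

We determine the exponent for every rate of growth of $M$, for marginals bounded away from 0 and 1. Outside one critical window, the fraction of data sets whose distance exceeds an unavoidable minimum by $\epsilon$ has exponential order $e^{-\rho n\epsilon}$. The rate $\rho$ is an explicit function of $n$ and the Rényi entropies of the product distribution. It equals 1 when $n\ge 2^M$, but in general it can take any positive value. Variational formulas cover the critical window and large distances. We also prove a two-sided estimate, with absolute constants, for all $n$, $M$ and marginals.

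## 1 Introduction

A naive Bayes classifier retains only the marginals of the data in each class, and replaces the joint distribution by their product. Garg and Roth [5] relate the cost of this replacement to the Kullback-Leibler distance between the two distributions. Their main result, Theorem 6, states that the number of data sets with given marginals at distance $\epsilon$ is proportional to $e^{-n\epsilon}$, up to a polynomial factor. (We use natural logarithms throughout.) That factor can be as large as $(n+1)^{2^M}$. Naive Bayes, however, is usually applied when $2^M$ is much larger than $n$.

The underlying estimate has been studied closely for independent samples from $k$ cells. Kallenberg [8], Quine and Robinson [12] and Mirakhmedov [11] study large deviations with growing $k$. Mardia et al. [10], Agrawal [1, 2] and Guo and Richardson [6] give finite-sample bounds in terms of $n$ and $k$. For two-way tables with fixed margins, Harremoës [7] sharpens the estimate of the probability of a single table. No tail bound on the distance that depends only on $n$ and $k$ can be informative below $\ln(k/n)$, because every sample from the uniform distribution is at least that far from it.¹ To our knowledge, the exponent for fixed marginals and $2^M\gg n$ has not been determined.

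This paper determines it. Informally, the fraction $e^{-n\epsilon}$ becomes $e^{-\rho n\epsilon}$. If the Rényi entropy of order $\beta$ of the product distribution equals $\ln n$, then

$$\rho=1-\min\{\beta,1/\beta\}.$$

If all the Rényi entropies are below $\ln n$, then $\rho=1$, as in [5]. If all are above $\ln n$, then $\rho$ is the min-entropy divided by $\ln n$. It follows that the qualitative conclusion of [5] extends to samples far smaller than $2^M$, while its exponent does not. For example, suppose that each attribute has frequency $0.1$ and $n\approx1.6^M$. Almost all data sets are still close to the product distribution, but the fraction at distance $\epsilon$ or more is $e^{-n\epsilon/2+o(n)}$.

Like Theorem 6 of [5], our results count data sets. They do not concern the volume of sets of distributions, or the classification error itself. The sharp asymptotics (Theorem 2) assume marginals bounded away from 0 and 1. The finite-sample estimate (Theorem 1) does not.

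¹ The entry for $k\gg n$ tabulated with Theorem 3 in the arXiv version of [10] conflicts with this observation, so we do not compare with it.

## 2 Preliminaries

Throughout, $n\ge2$, $L=\ln n$, $\delta=M\ln(n+1)/n$, $y_+=\max\{y,0\}$ and $0^0=1$.

**Definition 1.** A *data set* $\mathbf x$ is a sequence of rows from $\{0,1\}^M$. Its *marginals* are its column averages. We write $N_x$ for the number of rows equal to $x$, $P_{\mathbf x}$ for the empirical distribution of the rows, and $\hat H$ for the entropy of $P_{\mathbf x}$. Fix $p\in(0,1)^M$ with $np$ integral. Then $\Omega$ is the set of data sets with $n$ rows and marginals $p$, and $K=|\Omega|$. The product distribution with marginals $p$, called $P_m$ in [5], is denoted by $Q$.

**Definition 2 (Entropies).** For $q\in[0,1]^M$, let $H(q)$ be the entropy of the product distribution with marginals $q$, and $D(q\|p)$ its Kullback-Leibler distance from $Q$. For a scalar $\alpha$, $H(\alpha)$ is the binary entropy. The *Rényi entropies* of $Q$ are

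$$H_\beta=\frac1{1-\beta}\ln\sum_xQ(x)^\beta,\qquad H_0=M\ln2,\quad H_1=H(p),\quad H_\infty=-\ln\max_xQ(x).$$

The function $H_\beta$ is continuous on $[0,\infty]$, and strictly decreasing unless $Q$ is uniform. We use the following standard facts [4].

* **(F1)** The counts $(N_x)$ are shared by $n!/\prod_xN_x!\le e^{n\hat H}$ data sets. If $m\le n$ and $mq$ is integral, the number of data sets with $m$ rows and marginals $q$ lies between $(n+1)^{-M}e^{mH(q)}$ and $e^{mH(q)}$.
* **(F2)** Entropy is subadditive over groups of columns. A data set with marginals $q$ and at most $n$ rows has $\hat H\le\min\{H(q),L\}$.
* **(F3)** If the rows are split into two blocks with proportions $\alpha,1-\alpha$ and entropies $\hat H',\hat H''$, then $\hat H\le H(\alpha)+\alpha\hat H'+(1-\alpha)\hat H''$.
* **(F4)** For affine $\ell$, $\ \ln\sum_xe^{-\ell(x)}=\max_q\,[H(q)-\ell(q)]$.

Since $\ln Q(x)$ is affine in $x$, every $\mathbf x\in\Omega$ satisfies

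$$D(P_{\mathbf x}\|Q)=H_1-\hat H,\qquad \sum_xN_x\ln N_x=n(L-\hat H).\tag{1}$$

Put $\bar h=\min\{H_1,L\}$. By (F2), every data set in $\Omega$ is at distance at least $D_*=H_1-\bar h=(H_1-L)_+$ from $Q$.

**Definition 3 (Exponent).** Let $A(h)$ be the number of $\mathbf x\in\Omega$ with $\hat H\le h$. Define $R(\epsilon)$ by

$$\#\{\mathbf x\in\Omega:\ D(P_{\mathbf x}\|Q)\ge D_*+\epsilon\}=A(\bar h-\epsilon)=K\,e^{-nR(\epsilon)}.$$

When $2^M\le n$ we have $D_*=0$, and Theorem 6 of [5] gives $R(\epsilon)=\epsilon+O(2^ML/n)$ at every attained distance $\epsilon$.

## 3 Number of Data Sets and Entropy

A block of rows with marginals $q$ contributes about $H(q)$ per row to the logarithm of the count. It contributes at most $\min\{H(q),L\}$ to the entropy. We show that mixtures of such blocks account for the whole count. For $h\ge0$ let

$$V_p(h)=\sup\big\{\mathbb E\,H(q):\ \mathbb E\,q=p,\ \ \mathbb E\min\{H(q),L\}\le h\big\},\qquad I(\epsilon)=H_1-V_p(\bar h-\epsilon),\tag{2}$$

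where $q$ ranges over random vectors in $[0,1]^M$ taking finitely many values.

A random vertex with mean $p$ is always feasible, and feasible laws can be mixed. So $V$ is finite, nonnegative and jointly concave in $(p,h)$ on $[0,1]^M\times[0,\infty)$. Consequently $I$ is convex and nondecreasing on $(-\infty,\bar h]$. It vanishes for $\epsilon\le0$, and $I(\bar h)=H_1$.

**Theorem 1.** *For all $n$, $M$, $p$ and $0\le\epsilon\le\bar h-3$,*

$$I(\epsilon-1)-3-\delta\ \le\ R(\epsilon)\ \le\ I(\epsilon+3)+10\delta .$$

The proof uses two lemmas. The first is an integer form of the geometric splitting used for minimum entropy couplings [9].

**Lemma 1.** *For all integers $m\ge1$ and $a_1,\dots,a_M\in[0,m]$, some data set with $m$ rows has column sums $a_i$ and entropy at most $2\ln2$.*

*Proof:* Put $m_0=m$ and $m_j=\lfloor m_{j-1}/2\rfloor$. Split the rows into groups, with group $j\ge1$ of size $m_{j-1}-m_j\le m_j+1$. By downward induction, every integer in $[0,m_{j-1}]$ is the total size of some groups of index at least $j$. So each column can be taken to be the indicator of a union of groups.

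A random row is then a function of its group index $J$. Since $\Pr(J>j)\le2^{-j}$, we have $\mathbb EJ\le2$. Gibbs' inequality against the distribution $(2^{-j})_{j\ge1}$ bounds the entropy of $J$ by $\mathbb EJ\cdot\ln2$. ■

**Lemma 2.** *Let $\lambda\ge0$, and let $\ell$ be affine with $H(q)\le\ell(q)+\lambda\min\{H(q),L\}$ for all $q\in[0,1]^M$. Then*

$$\sum_{\mathbf x\in\Omega}e^{-\lambda n\hat H}\le e^{n(\ell(p)+\lambda+3)}.$$

*Proof:* Put $u_x=n^{1-\lambda}e^{-\ell(x)}$. Since $H(q)-\ell(q)\le\lambda L$, (F4) gives $\sum_xu_x\le n$. On $\Omega$ we have $\sum_xN_x\ell(x)=n\ell(p)$. Hence, by (F1) and (1), for every $z>0$,

$$e^{-n\ell(p)}\sum_{\mathbf x\in\Omega}e^{-\lambda n\hat H}\le\sum_{\sum N_x=n}\ \prod_{x:N_x>0}\big(u_xN_x^{\lambda-1}\big)^{N_x}\le z^{-n}\prod_x\Big(1+\sum_{k=1}^n\big(zu_xk^{\lambda-1}\big)^k\Big).\tag{3}$$

Suppose $\lambda\ge1$. The hypothesis at $q=x$ gives $\ell(x)\ge0$, so $u_xk^{\lambda-1}\le1$ for $k\le n$. With $z=2^{-\lambda}$, the $k$th term is at most $2^{-\lambda k}u_xk^{\lambda-1}\le2^{-k}u_x$. So (3) is at most $2^{\lambda n}e^n$.

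Suppose $\lambda<1$, and put $v_x=u_x^{1/(1-\lambda)}$. Since $H(q)\le\ell(q)/(1-\lambda)$, (F4) gives $\sum_xv_x\le n$. Also

$$(u_xk^{\lambda-1})^k=u_x\,(v_x^{k-1}/k^k)^{1-\lambda}\le u_xe^{v_x}.$$

With $z=1/2$, the factor for $x$ is at most $1+u_xe^{v_x}\le e^{u_x+v_x}$. So (3) is at most $2^ne^{2n}$. ■

*Proof:* (**Theorem 1**) By (F1), $H_1-\delta\le\frac1n\ln K\le H_1$. It therefore suffices to prove, for $h\ge0$,

$$\tfrac1n\ln A(h)\le V_p(h+1)+3,\qquad\tfrac1n\ln A(h+3)\ge V_p(h)-10\delta.\tag{4}$$

The concave function $V$ has a supergradient at the interior point $(p,h+1)$. Thus $V_q(y)\le\ell(q)+\lambda y$ for some affine $\ell$ and some $\lambda$, with equality at that point. Letting $y\to\infty$ shows that $\lambda\ge0$. Since $H(q)\le V_q(\min\{H(q),L\})$, Lemma 2 applies. It gives $\frac1n\ln A(h)\le\lambda h+\ell(p)+\lambda+3$, the first inequality in (4).

For the second, take a feasible $q$ in (2) and let $\alpha=\Pr(H(q)>L)$. Let $u$ and $r$ be the conditional means of $q$ on this event and on its complement. Let $g$ be the conditional mean of $H(q)$ on the complement. Terms of weight zero are ignored. By concavity of $H$,

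$$\alpha u+(1-\alpha)r=p,\quad g\le H(r),\quad\alpha L+(1-\alpha)g\le h,\quad\mathbb EH(q)\le\alpha H(u)+(1-\alpha)g.$$

Split the rows into blocks of sizes $m=\lfloor\alpha n\rfloor$ and $n-m$. Round each of $\alpha nu_i$ and $\alpha n(1-u_i)$ up or down so that their sum is $m$. These are the numbers of ones and zeros of column $i$ in the first block. The numbers left for the second block are nonnegative, and are within 1 of $(1-\alpha)nr_i$ and $(1-\alpha)n(1-r_i)$.

Let $B(y,z)=(y+z)H\big(y/(y+z)\big)$. This function is symmetric and nondecreasing, and $\partial_yB\le\ln(n/y)$ when $y+z\le n$. So rounding lowers it by at most $2(1+L)$. Let $b_i$ be its value at the numbers of ones and zeros of column $i$ in the second block. Let $j\ge0$ be the least index with $\sum_{i\le j}b_i\ge n(1-\alpha)g$, or $j=M$ if there is none. Then

$$n(1-\alpha)g-2M(1+L)\le\sum_{i\le j}b_i\le n(1-\alpha)g+n\ln2 .$$

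Fix the last $M-j$ columns of the second block by Lemma 1. Fill all other entries arbitrarily, subject to the column sums in each block. By (F2) and (F3), each resulting data set has

$$\hat H\le\ln2+\alpha L+(1-\alpha)g+\ln2+2\ln2<h+3.$$

By (F1), the logarithm of their number is at least

$$n\alpha H(u)+n(1-\alpha)g-4M(1+L)-2n\delta\ \ge\ n\,\mathbb EH(q)-10n\delta.$$

Taking the supremum over $q$ completes the proof. ■

*Example 1.* Mixing the constant vector $p$ with a random vertex shows that $V_p(h)\ge hH_1/\bar h$ for $h\le\bar h$. If $2^M\le n$, then $H(q)\le L$ for all $q$, so equality holds and $I(\epsilon)=\epsilon$ on $[0,\bar h]$. If $2^M>n$ and all $p_i=1/2$, then $H(q)\le(H_1/L)\min\{H(q),L\}$. Equality holds again, and $I(\epsilon)=\epsilon M/\log_2n$.

## 4 Rate of Decay

The additive constants in Theorem 1 matter when $\epsilon$ is fixed, which is the case considered in [5]. This section develops the tools that remove them.

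From now on, fix $\kappa\in(0,1/2)$ and consider a sequence of instances $(n,M,p,\epsilon)$ with

$$n\to\infty,\qquad M\to\infty,\qquad\kappa\le p_i\le1-\kappa\ \text{ for all }i,\qquad\epsilon\ge\kappa.\tag{5}$$

No relation between $n$ and $M$ is assumed. The case of bounded $M$ is settled in [5]. Constants $c,C>0$ may depend on $\kappa$ and on other parameters held fixed along the sequence.

**Definition 4.** The *decay rate* is

$$\rho=\begin{cases}1&\text{if }L\ge H_0,\\ 1-\min\{\beta,1/\beta\},\ \text{ where }H_\beta=L,&\text{if }H_\infty<L<H_0,\\ H_\infty/L&\text{if }L\le H_\infty.\end{cases}$$

With $\theta_i=\ln\frac{p_i}{1-p_i}$, put $\sigma^2=\sum_i\theta_i^2$ and $W=|H_1-L|+\sigma^2$.

We have $\kappa M\le H_\infty\le L\max\{1,\rho\}$, and therefore

$$M\le C(1+\rho)L,\qquad\delta=o(1+\rho).\tag{6}$$

Distant data sets will be produced by planting a small block of rows with marginals $q$. The distance gained per unit of planted mass is

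$$G(q)=\begin{cases}D(q\|p)+(H(q)-L)_+&\text{if }H_1\le L,\\ (L-H(q))_+&\text{if }H_1>L.\end{cases}$$

**Lemma 3.** *Let $q\in[0,1]^M$ vary along the sequence, with $\epsilon=o(G(q))$. Suppose that $q$ is a vertex or that $M=O(L)$. Then*

$$R(\epsilon)\le(1+o(1))\,\epsilon\,\frac{D(q\|p)}{G(q)}+O(\delta).$$

*Proof:* Fix $\eta>0$, and put $m=\lceil(1+\eta)n\epsilon/G(q)\rceil$ and $\alpha=m/n$. We have $G(q)\le CL$, because $H_1\le L$ implies $M\le CL$. Hence $m\to\infty$, $\alpha\to0$ and $\alpha G(q)=(1+\eta+o(1))\epsilon$.

Round the coordinates of $q$ to multiples of $1/m$, obtaining $\tilde q$. This changes $H(q)$ by at most $MH(1/m)$. The function $D(q\|p)+H(q)$ is affine with bounded slopes in each coordinate. So rounding changes $\alpha G(q)$ and $\alpha D(q\|p)$ by $O(\delta)$. The change is zero for a vertex and $o(1)$ if $M=O(L)$. In both cases, eventually

$$\alpha G(\tilde q)-H(\alpha)\ge\epsilon.$$

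Put $r=(p-\alpha\tilde q)/(1-\alpha)$, which eventually lies in $[0,1]^M$, and

$$J=H_1-\alpha H(\tilde q)-(1-\alpha)H(r)=\alpha D(\tilde q\|p)+(1-\alpha)D(r\|p).$$

By (F1), at least $Ke^{-n(J+2\delta)}$ members of $\Omega$ have marginals $\tilde q$ in their first $m$ rows. By (F2) and (F3), each of them satisfies

$$\hat H\le H(\alpha)+\alpha\min\{H(\tilde q),L\}+(1-\alpha)\min\{H(r),L\}\le H(\alpha)+\bar h-\alpha G(\tilde q).$$

For the last step, bound the second minimum by $H(r)$ if $H_1\le L$, and by $L$ otherwise. Thus $R(\epsilon)\le J+2\delta$.

The chi-squared bound and Pinsker's inequality, applied in each coordinate, give

$$D(r\|p)\le C\|r-p\|_2^2\le C\alpha^2\|\tilde q-p\|_2^2\le C\alpha^2D(\tilde q\|p).$$

So $J\le(1+o(1))\alpha D(q\|p)+O(\delta)$. Let $\eta\to0$. ■

The best blocks come from the exponential tilts of $Q$, which are the familiar optimizers in the variational formulas for Rényi quantities (see [13]). Put $\mu_x=nQ(x)$. For $t\ge-1$ define

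$$\psi(t)=\ln\Big(\frac1n\sum_x\mu_x^{1+t}\Big)=t(L-H_{1+t}).$$

Let $q(t)$ be the marginals of the product distribution proportional to $Q^{1+t}$, and let $D_t=D(q(t)\|p)$. Direct calculation gives

$$\psi'(t)=L-H(q(t))-D_t,\qquad D_t=t\psi'(t)-\psi(t)=\int_0^ts\,\psi''(s)\,ds,\tag{7}$$

and $\psi''(t)=\sum_i\theta_i^2q_i(t)(1-q_i(t))$. Hence $0\le\psi''\le\sigma^2$ everywhere, and $\psi''\ge c\sigma^2$ on any fixed bounded interval.

Call $t$ *admissible* if $-1<t<0$ when $H_1\le L$, or if $t>0$ when $H_1>L$. For admissible $t$ we have $t\psi'(0)=-|t|\,|H_1-L|$. Put $\lambda(t)=-t$ for $t\le0$ and $\lambda(t)=t/(1+t)$ for $t\ge0$. In the middle case of Definition 4, $\rho=\lambda(\beta-1)$.

**Lemma 4.**

*(i) If $t,t'$ are fixed and admissible, $|t|<|t'|$ and $\psi(t')\le0$, then $\psi(t)\le-cW$.*

*(ii) Fix $\eta\in(0,1)$. If $t$ is admissible, $|t|\ge\eta$ and $\psi(t)\ge0$, then $G(q(t))\ge D_t/\lambda(t)\ge cW$, where $c$ depends only on $\eta$ and $\kappa$.*

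*Proof:* (i) Since $\psi(0)=0$ and $\psi(t')\le0$, strong convexity gives $\psi(t)\le-c\sigma^2$. Taylor's formula gives $\psi(t)\le-|t||H_1-L|+t^2\sigma^2$. Average the two bounds, with a small fixed weight on the second.

(ii) By (7), $t\psi'(t)\ge D_t$. For $t<0$ this gives $G(q(t))\ge-\psi'(t)\ge D_t/|t|$. For $t>0$ it gives $G(q(t))\ge\psi'(t)+D_t\ge(1+1/t)D_t$. This is the first inequality.

Restricting the integral in (7) to $|s|\le\eta$ gives $D_t\ge c\sigma^2$. Since $t\psi'(0)\le0\le t\psi'(t)$,

$$|H_1-L|\le\Big|\int_0^t\psi''(s)\,ds\Big|\le\eta\sigma^2+D_t/\eta.$$

Hence $W\le CD_t$. The second inequality follows because $\lambda(t)\le1$. ■

For the opposite bound we use independent, tilted cell counts. This is a standard device for counting tables [3] and in large-alphabet coding [14]. Let

$$F_\lambda(w)=\sum_k\frac{k^{\lambda k}w^k}{k!},$$

where the sum is over all $k\ge0$ if $0\le\lambda<1$, and over $0\le k\le n$ if $\lambda\ge1$. For affine $f$, put

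$$\Phi(\lambda,f)=H_1-L+1+\lambda(L-\bar h+\epsilon)+f(p)-\frac1n\sum_x\ln F_\lambda\big(e^{f(x)}\big).\tag{8}$$

**Lemma 5.** *$R(\epsilon)\ge\Phi(\lambda,f)-3\delta$ for all $\lambda\ge0$ and all affine $f$.*

*Proof:* Let $h=\bar h-\epsilon$. By (1), every data set counted by $A(h)$ satisfies

$$\prod_xN_x^{\lambda N_x}e^{N_xf(x)}\ge e^{n\lambda(L-h)+nf(p)}.$$

Summing $n!/\prod_xN_x!$ over the corresponding counts gives

$$A(h)\le n!\,e^{-n\lambda(L-h)-nf(p)}\prod_xF_\lambda(e^{f(x)}).$$

Now use $\ln n!\le n(L-1)+1+L\le n(L-1+2\delta)$ and $\ln K\ge n(H_1-\delta)$. ■

**Lemma 6.** *Let $0\le\lambda<1$, $v>0$, $w=e^{-\lambda}v^{1-\lambda}$ and $t=\lambda/(1-\lambda)$. The following hold, with $C$ depending only on $\lambda$.*

*(i) $\ln F_\lambda(w)\le(1-\lambda)v+Cv^{1-\lambda}$.*

*(ii) $\ln F_\lambda(w)\le w+C\big(w^{1+t}+w^{1+\min\{t,1\}}\big)$.*

*(iii) If $0<\eta\le1-\lambda$ and $\Pr(N=k)\propto k^{\lambda k}w^k/k!$, then $\mathbb E\exp\big(\frac\eta2(\sqrt N-\sqrt v)^2\big)\le4/\eta$.*

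*Proof:* Let $Y$ be Poisson with mean $v$, and let $\phi(k)=k\ln(k/v)-k+v\ge(\sqrt k-\sqrt v)^2$. Chernoff's bound for the two tails gives $\Pr(\phi(Y)\ge y)\le2e^{-y}$. Hence

$$1\le\mathbb Ee^{a\phi(Y)}\le\frac2{1-a}\qquad(0\le a<1).$$

Moreover,

$$\frac{k^{\lambda k}w^k}{k!}=e^{(1-\lambda)v}\,e^{\lambda\phi(k)}\Pr(Y=k).$$

Taking $a=\lambda$ proves (i) for $v\ge1$. Taking also $a=\lambda+\eta/2$ proves (iii).

For $w\le1$ we have $\ln F_\lambda(w)\le F_\lambda(w)-1\le w+F_\lambda(1)w^2$. This proves (i) for $v\le1$ and (ii) for $w\le1$. For $w\ge1$ we have $v=(e^\lambda w)^{1+t}\ge1$, so (ii) follows from (i). ■

## 5 Density of Data Sets

We can now state the main result. Recall that exactly $Ke^{-nR(\epsilon)}$ data sets in $\Omega$ are at distance $D_*+\epsilon$ or more from $Q$.

**Theorem 2.** *Along any sequence satisfying (5), the following hold.*

*(a) If $\epsilon=o(\min\{W,M,\ln n\})$, and in particular if $\epsilon$ is fixed and $W\to\infty$, then*

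$$R(\epsilon)=\big(\rho+o(1+\rho)\big)\,\epsilon.$$

*(b) If $W$ and $\epsilon$ are bounded, then*

$$R(\epsilon)=\sup\{\Phi(\lambda,f):\ 0\le\lambda<1,\ f\text{ affine}\}+o(1).$$

*(c) If $\epsilon\le(1-\kappa)\bar h$, then $R(\epsilon)=I(\epsilon)+O(1+\rho)$.*

Every sequence has a subsequence on which $\epsilon\to\infty$, or $\epsilon$ is bounded and $W\to\infty$, or both are bounded. The theorem therefore determines $R(\epsilon)/\epsilon$ up to $o(1+\rho)$ throughout $\kappa\le\epsilon\le(1-\kappa)\bar h$, however fast $M$ grows. The critical window of part (b) is narrow: it requires both $n=\Theta(2^M)$ and $\sum_i(p_i-\frac12)^2=O(1)$.

*Proof:* By (6), errors of order $\delta$ are negligible in all three parts. It suffices to prove each claim along some subsequence of an arbitrary subsequence. So we may assume that the same case of Definition 4 always applies, that either $H_1\le L$ always or $H_1>L$ always, and that $\rho\to\rho_\infty\in[0,\infty]$.

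**Part (a), upper bound on $R$.** Let $x^*$ maximize $Q$. Then $H(x^*)=0$ and $D(x^*\|p)=H_\infty\ge\kappa M$.

If $L\ge H_0$, then $G(x^*)=H_\infty$. If $L\le H_\infty$ and $L<H_0$, then $H_1>L$ and $G(x^*)=L$. In both cases $\epsilon=o(G(x^*))$ and $D(x^*\|p)/G(x^*)=\rho$, so Lemma 3 gives the claim.

In the remaining case $H_\beta=L$ for some $\beta\in(0,\infty)$, and $M=O(L)$ by (6). Fix $\eta\in(0,1)$ and take the admissible $t$ with $|t|=\max\{|\beta-1|,\eta\}$. Monotonicity of the Rényi entropies gives $\psi(t)\ge0$. By Lemma 4(ii),

$$G(q(t))\ge cW,\qquad D_t/G(q(t))\le\lambda(t)\le\rho+\eta.$$

Apply Lemma 3 and let $\eta\to0$.

**Part (a), lower bound on $R$.** If $\rho_\infty=0$, it is enough that $R\ge0$.

Suppose $0<\rho_\infty\le1$. Fix $0<\lambda<\lambda'<\rho_\infty$, and let $t,t'$ be the admissible numbers with $\lambda(t)=\lambda$ and $\lambda(t')=\lambda'$. Eventually $\lambda'<\rho$. Definition 4 then gives $H_{1+t'}\le L$ if $t'<0$, and $H_{1+t'}\ge L$ if $t'>0$. Thus $\psi(t')\le0$, and Lemma 4(i) shows that $\psi(t)$ and $\psi(\min\{t,1\})$ tend to $-\infty$.

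The affine function $x\mapsto\ln\mu_x$ takes the value $L-H_1$ at $p$. If $H_1\le L$, take $f(x)=(1-\lambda)\ln\mu_x-\lambda$. By Lemma 6(i) with $v=\mu_x$,

$$\Phi(\lambda,f)=\lambda\epsilon+1-\lambda-\frac1n\sum_x\ln F_\lambda(e^{f(x)})\ge\lambda\epsilon-Ce^{\psi(t)}.$$

If $H_1>L$, take $f(x)=\ln\mu_x$. Then

$$\Phi(\lambda,f)=\lambda\epsilon+1-\frac1n\sum_x\ln F_\lambda(\mu_x),\tag{9}$$

which is at least $\lambda\epsilon-C(e^{\psi(t)}+e^{\psi(\min\{t,1\})})$ by Lemma 6(ii). In both cases Lemma 5 gives $R(\epsilon)\ge\lambda\epsilon-o(1)$. Let $\lambda\uparrow\rho_\infty$.

Finally suppose $\rho_\infty>1$. Eventually $\rho=H_\infty/L$, $H_1>L$ and $\mu_x\le n^{1-\rho}$. Fix $\eta>0$ so small that $\lambda=(1-\eta)\rho\ge1$ eventually. For $2\le k\le n$, the bounds $k!\ge(k/e)^k$ and $k\le2^{k-1}$ give

$$\frac{k^{\lambda k}\mu_x^k}{k!}\le(e\mu_xk^{\lambda-1})^k\le e\mu_x\,k^{\lambda-1}(en^{\lambda-\rho})^{k-1}\le e\mu_x\zeta^{k-1},\qquad\zeta=e(2n^{-\eta})^\rho\to0.$$

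So $\ln F_\lambda(\mu_x)\le(1+o(1))\mu_x$ uniformly in $x$. By (9) and Lemma 5, $R(\epsilon)\ge(1-\eta)\rho\epsilon-o(1)-3\delta$. Let $\eta\to0$.

**Part (b).** The lower bound on $R$ is Lemma 5. For the upper bound we draw a data set from an optimal tilt, and then repair its length, marginals and entropy.

Here $H_1=L+O(1)$ and $0\le H_0-H_1\le C\sigma^2$. So $2^M=\Theta(n)$ and $h:=\bar h-\epsilon=L-O(1)$.

*The tilt.* Fix $\eta\in(0,1)$. Let $(\lambda,f)$ maximize $\Phi$ subject to $0\le\lambda\le1-\eta$. A maximizer exists: since $\ln F_\lambda(w)\ge w$, the value of $\Phi$ is at most a constant plus $\sum_x[Q(x)f(x)-e^{f(x)}/n]$, which tends to $-\infty$ as $\|f\|\to\infty$.

Take independent counts with $\Pr(N_x=k)\propto k^{\lambda k}e^{kf(x)}/k!$. Put

$$n'=\sum_xN_x,\qquad S=\sum_xN_x\ln N_x,\qquad s=(L-h-\mathbb ES/n)_+.$$

The first-order conditions in $f$ and $\lambda$ give

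$$\mathbb En'=n,\qquad\mathbb E\sum_xN_x\,x=np,\qquad\lambda(L-h-\mathbb ES/n)=(1-\eta)s.\tag{10}$$

The last equation holds because $\partial_\lambda\Phi=L-h-\mathbb ES/n$ can be positive only if $\lambda=1-\eta$, and negative only if $\lambda=0$. Note that $0\le s\le L-h$, which is bounded independently of $\eta$.

We also have $\mathbb ES=O(n)$. If $\lambda>0$, this follows from $\partial_\lambda\Phi\ge0$. If $\lambda=0$, the counts are Poisson with means $e^{f(x)}$, and (10) forces these to equal $\mu_x$. Then $\mathbb ES\le\sum_x\mathbb EN_x(N_x-1)=ne^{\psi(1)}\le ne^W$.

*Concentration.* Define $v_x$ by $e^{f(x)}=e^{-\lambda}v_x^{1-\lambda}$, and let $\xi_x=\sqrt{N_x}-\sqrt{v_x}$. By Lemma 6(iii), each moment of $\xi_x$ is uniformly bounded. Taking expectations in $v_x\le2N_x+2\xi_x^2$ gives $\sum_x(1+v_x)\le Cn$. The mean value theorem, in the variable $\sqrt{N_x}$, then gives

$$|N_x-v_x|+|N_x\ln N_x-v_x\ln v_x|\le CL(1+\sqrt{v_x})(1+|\xi_x|)^3.$$

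So $n'$, $S$ and the $M=O(L)$ column sums all have variance $O(nL^2)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$n',\ S\text{ and all column sums are within }n^{2/3}\text{ of their means.}\tag{11}$$

We will also need a bound on $f$. From $v_x\le Cn$ we get $\max_xf(x)\le CL$. From $\Phi(\lambda,f)\ge\Phi(0,\ln\mu)=0$ and $F_\lambda\ge1$ we get $f(p)\ge-C$. If $f_i$ is the coefficient of the $i$th coordinate in $f$, then $\max_xf(x)-f(p)\ge\kappa\sum_i|f_i|$. Thus $|f(p)|+\sum_i|f_i|\le CL$. Under (11), it follows that $\sum_xN_xf(x)=nf(p)+o(n)$.

*The repair.* List the $n'$ rows in uniformly random order, obtaining a data set $\mathbf y$. Put $m=\lceil n(s+\eta)/L\rceil=\Theta(n/L)$. Delete all rows after the first $n-m$. Call $\mathbf y$ *good* if (11) holds and:

* in every column, the deleted rows contain between $\kappa m/2$ and $(1-\kappa/2)m$ ones;
* the sum of $1+\ln N_x$ over the deleted rows $x$ is at most $n/\sqrt L$.

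Given counts satisfying (11), the deleted rows are a sample of size $m+O(n^{2/3})$ drawn without replacement. The first condition fails with probability $O(M/m)$ by Chebyshev's inequality. The sum in the second condition has mean $O(m(1+S/n'))=O(n/L)$, so Markov's inequality applies. Hence $\mathbf y$ is good with probability $1-o(1)$.

For good $\mathbf y$ and large $n$, the number of ones needed to bring column $i$ of the retained rows to $np_i$ lies in $[0,m]$. Append $m$ rows from Lemma 1 to obtain a member of $\Omega$.

Deleting a copy of $x$ lowers $S$ by at most $1+\ln N_x$. Since $k\ln k$ is superadditive, appending the block raises $S$ by at least $m\ln(m/4)=n(s+\eta-o(1))$. The final value of $S$ is therefore at least

$$\mathbb ES+n(s+\eta)-o(n)\ge n(L-h).$$

By (1), the repaired data set is counted by $A(h)$.

*The count.* By (8), (10) and (11), each good $\mathbf y$ has probability

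$$\frac{\exp\big(\lambda S+\sum_xN_xf(x)\big)}{n'!\,\prod_xF_\lambda(e^{f(x)})}=\exp\Big(n\big[\Phi(\lambda,f)-H_1-(1-\eta)s+o(1)\big]\Big),$$

uniformly in $\mathbf y$. So there are at least $\exp\big(n[H_1-\Phi(\lambda,f)+(1-\eta)s-o(1)]\big)$ good data sets.

The repaired data set determines $\mathbf y$ except for at most $m+n^{2/3}$ final rows. It therefore arises from at most $2^{M(m+n^{2/3})+1}=e^{n(s+\eta+o(1))}$ good data sets. Since $K\le e^{nH_1}$,

$$R(\epsilon)\le\Phi(\lambda,f)+\eta(s+1)+o(1).$$

Let $\eta\to0$.

**Part (c).** The function $I$ is convex, nonnegative and nondecreasing, with $I(\bar h)=H_1$. Its slope on $(-\infty,(1-\kappa/2)\bar h]$ is therefore at most $2H_1/(\kappa\bar h)$, which is $O(1+\rho)$ by (6). Since $\bar h\to\infty$, this interval eventually contains $\epsilon+3$. Theorem 1 completes the proof. ■

Part (a) also counts the data sets *near* a given distance, which is the form used in [5]. Suppose that $\rho$ is bounded away from zero, fix $\eta>0$, and apply (a) at both $\epsilon$ and $(1+\eta)\epsilon$. The number of data sets whose distance lies in $[D_*+\epsilon,\,D_*+(1+\eta)\epsilon)$ is then $Ke^{-(1+o(1))\rho n\epsilon}$.

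## 6 Small Sample Effects

Small samples are explicitly left aside in [5]. Theorem 2 shows that two sample sizes matter. Closeness to the product distribution is governed by $e^{H_1}$, while the rate $\rho=1$ in that regime is governed by the larger number $2^M$.

**Corollary 1.** *Assume (5), with $\epsilon$ fixed and $H_1\le(1-\kappa)\ln n$. The fraction of data sets in $\Omega$ at distance at least $\epsilon$ from $Q$ is $e^{-(\rho+o(1))n\epsilon}$, and $\liminf\rho>0$. If in addition $2^M\ge n^{1+\kappa}$, then $\limsup\rho<1$.*

*Proof:* Here $D_*=0$ and $W\ge\kappa L$, so Theorem 2(a) applies. If $L\ge H_0$, then $\rho=1$. Otherwise $\rho=1-\beta\in(0,1)$, and

$$0=\psi(-\rho)\le-\rho\kappa L+\rho^2\sigma^2.$$

Since $\sigma^2\le CM\le CL$, we get $\rho\ge c$.

For the last claim, $Q(x)\ge\kappa^M$ gives $L\ge(1-\beta)H_\beta\ge H_0-\beta M\ln(1/\kappa)$. Together with $L\le H_0/(1+\kappa)$, this forces $\beta\ge c$. ■

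In the other direction, if $H_1-\ln n\to\infty$, then $D_*\to\infty$ and no data set is close to $Q$. Table 1 shows the phases for identical marginals.

| Sample size $n$ | Order $\beta$ with $H_\beta=\ln n$ | Unavoidable distance $D_*$ | Rate $\rho$ |
|---|---|---|---|
| above $2^M$ | none | $0$ | $1$ |
| $1.6^M$ | $1/2$ | $0$ | $1/2$ |
| $e^{H_1}\approx1.384^M$ | $1$ | $0$ | $0$ |
| $(1/0.82)^M$ | $2$ | $\approx0.127M$ | $1/2$ |
| $(10/9)^M$ | $\infty$ | $\approx0.220M$ | $1$ |
| $(10/9)^{M/2}$ | none | $\approx0.272M$ | $2$ |

**Table 1.** Limiting decay rates when every attribute has frequency $0.1$, with $n$ rounded to a multiple of 10. Theorem 6 of [5] is informative only within the first row.

Lemma 3 explains the second row. Plant a few examples whose attributes have frequency $1/4$. There are too few of them to cover the attribute vectors typical of that frequency. As a result, they add twice as much to the distance as they cost in the exponent.

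## 7 Conclusions

The law $e^{-n\epsilon}$ of Garg and Roth is the large-sample phase of a law that holds for any number of attributes. Outside one critical window, its rate is found by comparing $\ln n$ with the Rényi entropies of the product distribution.

Two refinements remain open. When $\rho\to0$, Theorem 2(a) shows that $R(\epsilon)=o(\epsilon)$ but does not give its order. When the marginals approach 0 or 1, Theorem 1 still applies, but we have not removed its additive constants.
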